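\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ior}{\mathcal{I}_{\mathrm{or}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{Instrumental variables regression with non-identically distributed observations: identification and efficiency}
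\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental variables regression is studied for independent bounded observations, each with its own unknown law and all satisfying the same $K$ moment conditions. Differences between the laws can identify many more than $K$ parameters, but every law is observed only once. Let the sequence of laws have an arbitrary distribution, subject to an overlap condition. Then the structural function is identified if and only if it is identified by instruments built from the other observations.

For a parameter of fixed dimension and moment covariances bounded from below, the asymptotic minimax risk is found with its exact constant. The risk is taken over all sequences of laws whose finite strings have approximately prescribed frequencies. No mixing, smoothness or overlap is assumed. The constant is given by an information rate. If this matrix is non-singular, one explicit estimator attains the bound, and a multiplier bootstrap calibrates the likelihood ratio test. If it is singular, no estimator is uniformly consistent.
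\end{abstract}

\tableofcontents

\section{Introduction}

Let $O_i=(Y_i,X_i,W_i)$, $i=1,\dots,n$, be independent with laws $P_i$, let $W_i\in\R^K$, and assume
\begin{equation}\label{model}
\E\,W_i\bigl(Y_i-f(X_i)\bigr)=0\qquad\text{for every } i .
\end{equation}
For identically distributed data these are $K$ equations, and they determine at most $K$ coefficients of $f$. Koziuk and Spokoiny \cite[Section 2.2]{KS} observe that otherwise there are $nK$ equations. With a vector $\Psi$ of $J$ basis functions, they call the model complete if for every $J$ the matrix
\begin{equation}\label{rank}
\sum_{i=1}^n \E\bigl[\Psi(X_i)W_i^T\bigr]\,\E\bigl[W_i\Psi(X_i)^T\bigr]
\end{equation}
eventually has rank $J$. The system then has a unique solution. However, each of its expectations is represented by a single observation. The present work determines which part of the system the data can use, and with what precision. The observations are bounded throughout.

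\begin{enumerate}
\item \emph{Identification.} Full rank of \eqref{rank} is not sufficient. Draw the sequence $(P_i)$ from any distribution under which the laws overlap, and write $O_{-i}$ for all observations except the $i$-th. Then $f$ is identified if and only if no $h\ne0$ satisfies $\E[W_ih(X_i)\mid O_{-i}]=0$ for all $i$ (Theorem \ref{ident}). Without overlap the model can identify more, through a Bell inequality.

\item \emph{Efficiency.} Let $f=\Psi^T\theta$ with $J$ fixed, and let the covariances of the moments be bounded from below. The limiting frequencies of finite strings in $P_1,P_2,\dots$ define an information matrix $\cI$. Over the non-random sequences with approximately these frequencies, the asymptotic minimax risk is exactly that of $N(0,\cI^{-1})$. If $\cI$ is singular, uniform consistency is impossible. This is the central result (Theorem \ref{main}).

\item \emph{Attainment.} When $\cI$ is non-singular, a single estimator, which is told nothing about the sequence, attains the bound. A multiplier bootstrap gives asymptotically exact tests of linear hypotheses (Theorem \ref{upper}).

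\item \emph{Cost of unknown heterogeneity.} The information lost by not knowing the optimal instruments is at most a constant times the entropy of the limiting frequencies. It is zero for slow drift, rare breaks and quasi-periodic designs (Theorem \ref{strength}).
\end{enumerate}

Neighbouring observations have served as instruments since Reiers{\o}l 1941 \cite{R41}; see also Griliches and Hausman 1986 \cite{GH}. Magnusson and Mavroeidis 2014 \cite{MM} gain identification from instability over time. Bibaut, Kallus and Lal 2024 \cite{BKL} treat many laws when the observations come in labelled groups. The efficiency bound for identically distributed data is due to Chamberlain 1987 \cite{C87}, and Hansen 1985 \cite{H85} gives a bound within the class of moment estimators with predetermined instruments.

Model \eqref{model} is also an incidental parameter problem in the sense of Neyman and Scott \cite{NS}. The classical bounds for such problems are those of the iid mixture model and disregard the order of the data; see Bickel and Klaassen \cite{BK}, Pfanzagl \cite{Pf} and Strasser \cite{St}. Neither a necessary and sufficient condition for identification in \eqref{model}, nor a sharp bound that accounts for the order, appears to have been available.

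\section{Identification in the non-iid model}

Let $\mathcal X$ be a compact subset of a Euclidean space, and let the observations $o=(y,x,w)$ take values in a compact set $\cO\subset\R\times\mathcal X\times\R^K$. Write $P\varphi\eqdef\int\varphi\,dP$. The set $\cP$ of probability measures on $\cO$ is compact in the metric
\[
d(P,P')\eqdef\sup\{|P\varphi-P'\varphi|:\ |\varphi|\le1,\ \operatorname{Lip}\varphi\le1\}.
\]
For $f\in C(\mathcal X)$ put
\[
m_f(o)\eqdef w\,(y-f(x)),\qquad \cM_f\eqdef\{P\in\cP:\ Pm_f=0\}.
\]

\begin{definition}
An \emph{environment} is a finite or countable random sequence $(P_i)$ in $\cP$. Given the environment, the $O_i$ are independent with laws $P_i$. The \emph{observed law} is $Q\eqdef\E\bigotimes_iP_i$. A function $f'$ is \emph{compatible} with $Q$ if $Q$ is the observed law of some environment with values in $\cM_{f'}$.
\end{definition}

The definition has a direct meaning for the non-random model \eqref{model}. For a finite index set, the observed laws of environments in $\cM_{f'}$ form a convex and weakly compact set. By the separation theorem, $f'$ is incompatible exactly when some test of \eqref{model} at $f'$ rejects under $Q$ with probability greater than its size.

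\subsection{Model with overlap}

The main tool is a linear map that enforces the moment condition. Let $\mu\in\cP$ be such that $\Var_\mu m_f$ is non-singular. Define a row of $K$ signed measures and a map on signed measures by
\[
\nu_f\eqdef(m_f-\mu m_f)^T(\Var_\mu m_f)^{-1}\,\mu,\qquad \Lambda_fP\eqdef P-\nu_f\,(Pm_f),
\]
and let $C_f\eqdef\sup|d\nu_f/d\mu|$.

For a signed measure $G$ on $\cO^l$ and a function $\varphi$ on $\cO$, let $[\varphi]_iG$ be the marginal of $\varphi(o_i)G$ on the coordinates other than $i$. The symbol $\otimes_i$ inserts a factor in position $i$. Then $\Lambda_f$ acts on the $i$-th coordinate by
\begin{equation}\label{lam}
\Lambda_{f,i}G\eqdef G-\nu_f\otimes_i[m_f]_iG,\qquad \Lambda_f^{\otimes l}\eqdef\Lambda_{f,1}\cdots\Lambda_{f,l}.
\end{equation}

\begin{lemma}\label{proj}
Let an environment $(P_1,\dots,P_l)$ with observed law $G$ satisfy $P_i\ge\eps\mu$ and $|P_im_f|\le\eps/(2C_f)$ for all $i$. Then $\Lambda_fP_i\in\cM_f$ and $\Lambda_fP_i\ge\eps\mu/2$. The environment $(\Lambda_fP_i)$ has the observed law $\Lambda_f^{\otimes l}G$.
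\end{lemma}

\begin{proof}
One has $\nu_f(\cO)=0$ and $\int m_f\,d\nu_f=I_K$. Hence $\Lambda_fP_i$ has mass one and integrates $m_f$ to zero. The subtracted measure has a $\mu$-density of absolute value at most $\eps/2$, which gives the lower bound. Finally, $\Lambda_f^{\otimes l}$ maps $\bigotimes P_i$ to $\bigotimes\Lambda_fP_i$, and it commutes with the expectation by Fubini's theorem.
\end{proof}

For an environment with values in $\cM_f$ introduce the linear space
\[
\cN\eqdef\bigl\{h\in C(\mathcal X):\ \E[W_ih(X_i)\mid O_{-i}]=0\ \text{a.s. for all } i\bigr\},
\]
which depends only on $Q$. Introduce also the following condition.
\begin{itemize}
\item \textbf{[Overlap]} There are $\eps>0$ and a non-random $\mu\in\cP$ with non-singular $\Var_\mu m_f$ such that $P_i\ge\eps\mu$ a.s. for all $i$.
\end{itemize}

\begin{theorem}[Identification]\label{ident}
Consider any environment with values in $\cM_f$.
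\begin{enumerate}
\item If $f+h$ is compatible, then $h\in\cN$.
\item Under \textup{[Overlap]} there is $r_0>0$, depending only on $\eps,\mu,f,\cO$, such that $f+h$ is compatible for every $h\in\cN$ with $\|h\|_\infty\le r_0$.
\end{enumerate}
Consequently, under \textup{[Overlap]}, $f$ is the only compatible element of a linear space $\mathcal H\subset C(\mathcal X)$ containing it if and only if $\cN\cap\mathcal H=\{0\}$.
\end{theorem}

\begin{proof}
If $f'$ is compatible, condition on the corresponding environment to get $\E[m_{f'}(O_i)\mid O_{-i}]=0$. Subtracting these identities for $f'=f$ and $f'=f+h$ proves the first claim.

Let $h\in\cN$ and $f'=f+h$. If $\|h\|_\infty$ is small, then $\Var_\mu m_{f'}$ is non-singular, $C_{f'}\le2C_f$, and
\[
|P_im_{f'}|\le\|h\|_\infty\sup|w|\le\eps/(2C_{f'}).
\]
By Lemma \ref{proj}, $(\Lambda_{f'}P_i)$ is an environment in $\cM_{f'}$. Every finite-dimensional marginal $G$ of $Q$ satisfies $[m_{f'}]_iG=0$ for all $i$, so it is fixed by each map \eqref{lam}. The two environments therefore have the same observed law.
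\end{proof}

\begin{example}
Take $W\equiv1$, $f=0$, and let $Y_i$ be a fair sign independent of $X_i$. Let $X_i$ have the density $1\pm\frac12\cos(\pi j_ix)$ on $[0,1]$. The signs and frequencies $j_i\ge1$ are iid, and every combination has positive probability. In the cosine basis, the matrix \eqref{rank} almost surely reaches rank $J$ for every $J$. Yet the observed law is iid, and every sufficiently small $h$ with $\int_0^1h=0$ is compatible.
\end{example}

\subsection{Model without overlap}

The identities $\E[m_f(O_i)\mid O_{-i}]=0$ are analogous to the no-signalling conditions of Popescu and Rohrlich \cite{PR}, and an environment is analogous to a local hidden variable. The inequality of Clauser, Horne, Shimony and Holt \cite{CHSH} separates the two notions. It shows that [Overlap] cannot be omitted.

\begin{lemma}\label{bell}
Let $K=1$, $\cO=\{\pm1\}^3$ and $f_\theta(x)=\theta x$. There is an environment $(P_1,P_2)$ in $\cM_{f_0}$ such that $\cN$ contains every $f_\theta$, but no $f_\theta$ with $0<|\theta|<1$ is compatible.
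\end{lemma}

\begin{proof}
Put $U_i=W_iY_i$ and $R_i=W_iX_i$. For $|\theta|<1$ the moment $U_i-\theta R_i$ has the sign $U_i$ and the absolute value $M_i=1-\theta U_iR_i$. Let $c(u_1,u_2)$ equal $-1$ at $(-1,-1)$ and $1$ elsewhere, and put $T=2c(U_1,U_2)W_1W_2-1$.

Suppose that $O_1,O_2$ are independent with laws in $\cM_{f_\theta}$. Then $k_i=\E M_i\mathbf 1\{U_i=u\}$ does not depend on $u=\pm1$, and $\E M_iW_i\mathbf 1\{U_i=u\}=k_ia_i(u)$ with $|a_i(u)|\le1$. Therefore
\begin{equation}\label{chsh}
\E M_1M_2T=2k_1k_2\Bigl(\sum_{u_1,u_2}c(u_1,u_2)a_1(u_1)a_2(u_2)-2\Bigr)\le0,
\end{equation}
because the sum is at most $|a_2(1)+a_2(-1)|+|a_2(1)-a_2(-1)|\le2$. The inequality passes to mixtures, so it holds whenever $f_\theta$ is compatible.

Now draw independent fair signs $\tau_1,\tau_2,\rho,\omega$. Choose $a_1,a_2:\{\pm1\}\to\{\pm1\}$ such that the product $c(u_1,u_2)a_1(u_1)a_2(u_2)$ equals $-1$ only at $(\tau_1,\tau_2)$. This is possible because a $2\times2$ sign matrix with an even number of negative entries has rank one. Under $P_i$ let $U_i$ be a fair sign, and let
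\[
W_i=\omega\,a_i(U_i),\qquad R_1=-\rho\tau_1,\qquad R_2=\rho\tau_2 .
\]
Then $P_i\in\cM_{f_0}$. Under the observed law, $R_1$ is a fair sign independent of $O_2$, and $R_2$ is a fair sign independent of $O_1$. Hence every $f_\theta$ lies in $\cN$.

Here $T=1-4\cdot\mathbf 1\{U_1=\tau_1,U_2=\tau_2\}$. It follows that $\E T=0$, $\E U_iR_iT=0$ and $\E U_1U_2R_1R_2T=1$. Thus $\E M_1M_2T=\theta^2$, which contradicts \eqref{chsh} unless $\theta=0$.
\end{proof}

\section{Information in a sequence of laws}

From here on [Overlap] is not assumed. Let $f=\Psi^T\theta$ with a continuous $\Psi:\mathcal X\to\R^J$. The dimension $J$ is fixed and may exceed $K$. Write $m_\theta$, $\cM_\theta$, $\Lambda_\theta$, $\nu_\theta$ accordingly. With $A(o)\eqdef w\Psi(x)^T$ one has $m_{\theta+t}=m_\theta-At$.

Fix $v>0$. The model $\cA_n$ consists of the non-random collections $(\theta,P_1,\dots,P_n)$ that satisfy, for every $i$,
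\begin{itemize}
\item \textbf{[Moments]} $P_im_\theta=0$;
\item \textbf{[Variance]} $V_i\eqdef P_i(m_\theta m_\theta^T)\succeq vI_K$.
\end{itemize}

\begin{definition}
Extend $P_1,\dots,P_n$ periodically to $\mathbb Z$. The \emph{pattern} $\pi_n$ of the sequence is the uniform distribution on its $n$ shifts. A \emph{base point} is a pair $(\theta^*,\pi)$, where $\pi$ is a shift-invariant law on $\cP^{\mathbb Z}$ under which both conditions hold a.s. at $\theta^*$. It is \emph{interior} if [Variance] holds with some $v'>v$.
\end{definition}

The pattern records the frequencies of finite strings of laws. Shift-invariant laws on $\cP^{\mathbb Z}$ form a compact metrizable space under weak convergence; fix a metric for it. Thus every sequence of elements of $\cA_n$ with bounded $\theta_n$ has a subsequence along which $(\theta_n,\pi_n)$ converges. By continuity the limit is a base point. Describing an individual sequence by its two-sided local statistics is familiar from universal denoising, Weissman et al.\ 2005 \cite{DUDE}.

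Fix a base point and draw the environment from $\pi$. Write $m=m_{\theta^*}$, $m_i=m(O_i)$ and $A_i=A(O_i)$, and let $Q_l$ be the law of $(O_1,\dots,O_l)$. Let $\mathcal E_l$ be the space of estimating functions
\[
\psi=\sum_{i=1}^lq_i^Tm_i,\qquad\text{with}\qquad\dot\psi\eqdef\sum_{i=1}^lA_i^Tq_i,
\]
where $q_i$ is a continuous $\R^K$-valued function of the $l-1$ observations other than $O_i$. The oracle score and the oracle information are
\[
s_l\eqdef\sum_{i=1}^l(P_iA)^TV_i^{-1}m_i,\qquad \Ior\eqdef\E\,(P_0A)^TV_0^{-1}(P_0A).
\]
They correspond to a statistician who is given the optimal instruments $V_i^{-1}P_iA$.

Condition on the environment. For $j\ne i$, the observation $O_i$ enters the product of $q_i^Tm_i$ and the $j$-th term of $s_l$ only through the centred factor $m_i$. For $j=i$ the product has the same mean as $A_i^Tq_i$. Hence
\begin{equation}\label{score}
\E\,\psi s_l=\E\dot\psi\qquad\text{for all }\psi\in\mathcal E_l .
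\end{equation}
Stationarity is not used in this identity.

Let $S_l$ be the coordinatewise projection of $s_l$ on the $L_2$-closure of $\mathcal E_l$, and put $\cI_l\eqdef\E S_lS_l^T$. Then $S_l$ is a centred function of $O_1,\dots,O_l$, and $\cI_l\preceq l\,\Ior$. By \eqref{score},
\begin{equation}\label{eff}
u^T\cI_lu=\sup_{\psi\in\mathcal E_l}\bigl\{2u^T\E\dot\psi-\E\psi^2\bigr\},\qquad [m]_i(S_l^TQ_l)=[A]_iQ_l .
\end{equation}

A \emph{local instrument} of range $r$ is a continuous $\R^K$-valued function $g$ of $(o_j)_{0<|j|\le r}$. Write $g_i$ for its value at the neighbours of $O_i$, and put
\[
\zeta_i\eqdef g_i^Tm_i,\qquad D(g)\eqdef\E A_0^Tg_0,\qquad\sigma^2(g)\eqdef\sum_{j\in\mathbb Z}\E\zeta_0\zeta_j .
\]
The terms with $|j|>r$ vanish, because $\zeta_j$ then does not involve $O_0$. The terms with $0<|j|\le r$ need not vanish, since two observations may serve as instruments for each other.

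\begin{lemma}[Information rate]\label{rate}
The limit $\cI=\cI(\theta^*,\pi)\eqdef\lim_l\cI_l/l$ exists, $\cI_l\preceq l\,\cI$ for all $l$, and
\begin{equation}\label{var}
u^T\cI u=\sup_g\bigl\{2u^TD(g)-\sigma^2(g)\bigr\},
\end{equation}
where the supremum is over all local instruments. Moreover, $\cI u=0$ if and only if $\Psi^Tu\in\cN$.
\end{lemma}

\begin{proof}
Denote the supremum by $\Phi(u)$. For $g$ of range $r$, the function $\psi=\sum_{r<i\le l-r}\zeta_i$ belongs to $\mathcal E_l$. It has $\E\dot\psi=lD(g)+O(1)$ and $\E\psi^2=l\sigma^2(g)+O(1)$. Hence $\liminf_lu^T\cI_lu/l\ge\Phi(u)$.

Conversely, take $\psi\in\mathcal E_l$. Shift each $q_i$ so that position $i$ becomes the origin, and let $g$ be the average of these $l$ functions. Then $D(g)=\E\dot\psi/l$. Up to boundary terms that are bounded in $N$, the sum $\sum_{j=1}^{Nl}\zeta_j$ is the average of $l$ sums, each made of $N$ copies of $\psi$ on disjoint blocks. Given the environment, such copies are independent and centred. The $L_2$-norm of the sum is therefore at most $(N\E\psi^2)^{1/2}+O(1)$, which gives $\sigma^2(g)\le\E\psi^2/l$. Hence $u^T\cI_lu\le l\,\Phi(u)$.

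Finally, rescaling $g$ shows that $\Phi(u)=0$ exactly when $u^TD(g)=0$ for all $g$. This is equivalent to $\E[A_0u\mid O_{-0}]=0$.
\end{proof}

\section{Estimation and a bootstrap test of a linear hypothesis}

Fix local instruments $g^{(1)},g^{(2)},\dots$ such that $|g^{(k)}|\le1$ and $g^{(k)}$ has range at most $k$. Require that, for every $r$, those of range at most $r$ span a uniformly dense subspace of the local instruments of that range. Rescaled monomials times coordinate vectors will do.

Put $p=\lceil\log n\rceil$ and $b=\lceil n^{1/4}\rceil$. Cut the sample into $\lfloor n/b\rfloor$ consecutive blocks of length $b$. Let $B_j$ be the set of indices $i$ for which $[i-p,i+p]$ lies in the $j$-th block. Define vectors in $\R^p$ by
\[
Z_j(\theta)\eqdef\sum_{i\in B_j}\Bigl(g_i^{(k)T}m_\theta(O_i)\Bigr)_{k\le p},\qquad
\bar Z(\theta)\eqdef\frac1n\sum_jZ_j(\theta)=\bar Z(0)-\hat D\theta .
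\]
At the true parameter the $Z_j$ are independent and centred.

The estimator is a two-step moment estimator in the sense of Hansen 1982 \cite{H82}. Let $\check\theta$ minimize $|\bar Z(\theta)|$, and set
\[
\hat\Sigma\eqdef\frac1n\sum_jZ_j(\check\theta)Z_j(\check\theta)^T,\qquad\hat\Omega\eqdef(\hat\Sigma+p^{-1}I_p)^{-1}.
\]
The quasi log-likelihood and its maximizer are
\begin{equation}\label{qll}
L(\theta)\eqdef-\frac n2\,\bar Z(\theta)^T\hat\Omega\,\bar Z(\theta),\qquad\tilde\theta\eqdef\operatorname*{argmax}_\theta L(\theta).
\end{equation}
Ties are resolved by the smallest norm. The moments are averaged before they are squared. The objective of \cite{KS} instead adds up $|m_\theta(O_i)|^2$, which is weighted least squares and in general does not remove endogeneity.

For a non-zero matrix $\Pi$ of full row rank, consider the hypothesis $\Pi\theta=0$ and the statistic
\[
T_{LR}\eqdef\sup_\theta L(\theta)-\sup_{\Pi\theta=0}L(\theta).
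\]
It is calibrated in the manner of Spokoiny and Zhilova 2015 \cite{SZ} and of \cite{KS}, with one multiplier per block.
\begin{itemize}
\item Draw independent $u_j\sim N(1,1)$. Define $L^\flat$ by \eqref{qll}, with $\bar Z(\theta)$ replaced by
\[
\bar Z(\theta)-\bar Z(\tilde\theta)+\frac1n\sum_j(u_j-1)Z_j(\check\theta).
\]
\item Put $T_{BLR}\eqdef\sup_\theta L^\flat(\theta)-\sup_{\Pi(\theta-\tilde\theta)=0}L^\flat(\theta)$. Reject if $T_{LR}$ exceeds the $(1-\alpha)$-quantile of $T_{BLR}$ given the data.
\end{itemize}

\begin{theorem}\label{upper}
Take elements of $\cA_n$ with $(\theta_n,\pi_n)\to(\theta^*,\pi)$ along some sequence $n\to\infty$. Assume that $\cI=\cI(\theta^*,\pi)$ is non-singular.
\begin{enumerate}
\item There is a bounded sequence of non-random matrices $\Gamma_n$ such that
\[
\sqrt n\,\Gamma_n^{-1/2}(\tilde\theta-\theta_n)\Rightarrow N(0,I_J),
\]
and every limit point $\Gamma$ of this sequence satisfies $0\prec\Gamma\preceq\cI^{-1}$.
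\item If $\Pi\theta_n=0$, the rejection probability tends to $\alpha$.
\item If $\Pi=a^T$ is one row and $\sqrt n\,a^T\theta_n\to\Delta$, the lower limit of the power is at least the power of the two-sided level $\alpha$ Gaussian test based on $N(\Delta,a^T\cI^{-1}a)$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{app:upper}. The same moments also estimate a non-parametric target. Write $\bar Z_k(f')$ for the $k$-th coordinate of $\bar Z$ computed with $m_{f'}$.

\begin{lemma}\label{nonpar}
Let \eqref{model} hold for a fixed $f$ in a compact set $\mathcal F\subset C(\mathcal X)$, and let $\pi_n\to\pi$. Let $\hat f$ minimize $\sum_{k\le p}2^{-k}\bar Z_k(f')^2$ over $f'\in\mathcal F$. Then the uniform distance from $\hat f$ to $f+\cN$ tends to zero in probability, where $\cN$ is computed under $\pi$.
\end{lemma}

\begin{proof}
The functions $\bar Z_k$ are bounded and Lipschitz on $\mathcal F$, uniformly in $k$ and $n$. For fixed $k$ and $f'$, the variance of $\bar Z_k(f')$ is $O(1/n)$, and its mean tends to $\E\,g_0^{(k)T}W_0\,(f-f')(X_0)$. The criterion thus converges uniformly in probability to a continuous function that vanishes exactly on $\mathcal F\cap(f+\cN)$. Compactness finishes the proof.
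\end{proof}

\section{Efficiency bound}

Let $\mathcal C$ be a non-empty compact set of interior base points; a single point is allowed. Let $\cA_n(\delta)$ consist of the elements of $\cA_n$ for which $(\theta,\pi_n)$ is within distance $\delta$ of $\mathcal C$. Let the loss $\ell:\R^J\to[0,\infty)$ be bounded and continuous, with convex symmetric sublevel sets. Define
\[
R_n(\delta)\eqdef\inf_{\hat\theta}\ \sup_{\cA_n(\delta)}\E\,\ell\bigl(\sqrt n(\hat\theta-\theta)\bigr),
\]
where the infimum is over all estimators.

\begin{theorem}[Efficiency]\label{main}
Exactly one of the following cases occurs.
\begin{enumerate}
\item The matrix $\cI$ is non-singular at every point of $\mathcal C$. Then, with $\xi\sim N(0,I_J)$,
\[
\lim_{\delta\to0}\liminf_{n\to\infty}R_n(\delta)=\lim_{\delta\to0}\limsup_{n\to\infty}R_n(\delta)=\sup_{\mathcal C}\E\,\ell\bigl(\cI^{-1/2}\xi\bigr).
\]
The value is attained by the estimator $\tilde\theta$, which does not depend on $\mathcal C$, $\delta$, $v$ or $\ell$.
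\item The matrix $\cI$ is singular at some point of $\mathcal C$. Then for every $\delta>0$ there is $c>0$ with
\[
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\cA_n(\delta)}\P\bigl(|\hat\theta-\theta|\ge c\bigr)\ge\tfrac12 .
\]
\end{enumerate}
\end{theorem}

The proof is in Sections \ref{app:lf} and \ref{app:main}. The difficulty lies in the lower bound. By \eqref{eff}, tilting $Q_l$ by $S_l$ preserves the leave-one-out moment identities to first order. Lemma \ref{bell} shows that these identities do not make a law a mixture of product measures from the model, so the mixture has to be constructed.

\begin{remark}
A neighbourhood is needed in the statement. For one fixed non-random sequence, an estimator could simply have the optimal instruments built in. The neighbourhoods used here are the analogue for sequences of those in Chamberlain 1987 \cite{C87}.
\end{remark}

\section{Strength of heterogeneity}

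Let $\mu\eqdef\E P_0$ be the pooled law, and put $\bar A=\mu A$ and $\bar V=\mu(mm^T)$. The matrix $\cI_1=\bar A^T\bar V^{-1}\bar A$ is the information of the usual efficient moment estimator, and its rank is at most $K$. Let $\mathsf h(\pi)\in[0,\infty]$ be the Kolmogorov--Sinai entropy of the shift under $\pi$.

\begin{theorem}\label{strength}
At every base point $\cI_1\preceq\cI\preceq\Ior$. Moreover:
\begin{enumerate}
\item $\cI=\cI_1$ if and only if $\E[A_0\mid O_{-0}]=\E[m_0m_0^T\mid O_{-0}]\,\bar V^{-1}\bar A$ a.s. This holds for an iid environment.
\item $\Ior-\cI\preceq C\,\mathsf h(\pi)I_J$, where $C$ depends only on $J,K,v$ and the bounds on $m$ and $A$.
\item Suppose that $\mathsf h(\pi)=0$, or that $P_i$ is a function of the $i$-th state of a stationary reversible Markov chain whose transition operator is injective on $L_2$. Then
\[
\cN=\Bigl\{h:\ \int wh(x)\,dP_0=0\ \text{a.s.}\Bigr\}.
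\]
\end{enumerate}
\end{theorem}

The proof is in Section \ref{app:strength}. The second statement is in the spirit of Furstenberg's theorem on filtering a signal of zero entropy \cite{F67}. The third gives two situations in which the limiting form of the rank condition \eqref{rank} is the right one.

If $n^{-1}\sum_{i<n}d(P_i,P_{i+1})\to0$, every limiting pattern is carried by constant sequences and has zero entropy. This covers slow drift and $o(n)$ breaks at unknown dates. The entropy is also zero when $P_i$ is a continuous function of the $i$-th point of a rotation of a torus. In all these cases $\tilde\theta$ reaches the oracle bound $\Ior^{-1}$, provided that $\Ior$ is non-singular.

In the next two examples $K=J=1$ and $Y_i=\theta^*X_i+e_i$. The pairs $(X_i,W_i)$ are determined by the environment, and the $e_i$ are independent fair signs. In both, $\cI_1=0$ and $\Ior=1$.

\begin{example}
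Let $W\equiv1$, and let $X_i$ be a symmetric Markov chain on $\{\pm1\}$ with $\E X_0X_1=\rho$. Put
\[
g^*_0=\E[X_0\mid O_{-0}]=\rho\,(X_{-1}+X_1)/(1+\rho^2).
\]
For every local $g$, the sum $\sum_j\E\,g_0e_0g_j^*e_j$ reduces to $\E g_0g_0^*=D(g)$. So $g^*$ is a maximizer in \eqref{var} for $u=1$, and
\[
\cI=\frac{2\rho^2}{1+\rho^2}.
\]
The best instrument based on the past gives only $\rho^2$.
\end{example}

\begin{example}
Let the $W_i$ be independent fair signs, and let $X_i=W_{i-1}W_iW_{i+1}$. Then $A_0=W_{-1}W_1$ has mean zero given the past, and also given the future. All one-sided instruments are irrelevant. The instrument $g_0=W_{-1}W_1$ gives $\cI=\Ior=1$.
\end{example}

\section{Appendix}

\subsection{A least favourable family}\label{app:lf}

\begin{lemma}\label{lf}
Let $(\theta^*,\pi)$ be an interior base point. There are $C,\eps_0>0$ with the following property. For all $l\ge1$ and $0<\eps\le\eps_0$ there are $t_0>0$ and environments $(P^t_1,\dots,P^t_l)$, $|t|\le t_0$, such that:
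\begin{enumerate}
\item every $P_i^t$ satisfies \textup{[Moments]} and \textup{[Variance]} at $\theta^*+t$;
\item each of them can be coupled with $(P_i)\sim\pi$ so that $\E\,d(P_i^t,P_i)\le C\eps$ for all $i\le l$;
\item the observed laws $Q^t$ are differentiable in quadratic mean at $t=0$, and the Fisher information $\mathbb F$ satisfies $|\mathbb F^{1/2}u|\le|\cI_l^{1/2}u|+Cl\sqrt\eps\,|u|$ for all $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu=\E P_0$, so that $\mu m=0$ and $\mu(mm^T)\succeq v'I_K$. The maps $\Lambda$ are built from this $\mu$. Constants $C$ do not depend on $l$ or $\eps$.

\emph{Step 1: a kernel of finite rank.} Collect the entries of $m$ and $A$ in one vector $H$. Let $\Sigma_H=\Var_\mu H$, with pseudo-inverse $\Sigma_H^+$. Partition $\cO$ into finitely many Borel cells of diameter at most $\eps$. Let $\mu_o$ be $\mu$ conditioned on the cell of $o$, and put $e(o)=H(o)-\mu_oH$. For $\mu$-almost every $o$, this vector is defined and lies in the range of $\Sigma_H$. The exceptional set is a.s. null for every $P_i$, since $\E P_i=\mu$.

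By uniform continuity, the cells can be taken so small that $|e(o)^T\Sigma_H^+(H-\mu H)|\le\eps/2$ on $\cO$. Define
\[
\kappa(o,\cdot)\eqdef(1-\eps)\mu_o+\bigl\{\eps+(1-\eps)\,e(o)^T\Sigma_H^+(H-\mu H)\bigr\}\mu .
\]
This is a Markov kernel, and
\begin{equation}\label{kap}
\kappa(o,\cdot)\ge\frac\eps2\mu,\qquad\int H\,d\kappa(o,\cdot)=(1-\eps)H(o)+\eps\,\mu H,\qquad d(P_i\kappa,P_i)\le3\eps .
\end{equation}
In particular $P_i\kappa\in\cM_{\theta^*}$. All densities $d\kappa(o,\cdot)/d\mu$ lie in a bounded subset of the finite-dimensional space $\mathcal V$ spanned by the indicators of the cells and the entries of $H$.

Put
\[
G\eqdef Q_l\,\kappa^{\otimes l},\qquad\dot G\eqdef(S_l^TQ_l)\,\kappa^{\otimes l}.
\]
Here $\dot G$ is a row of $J$ signed measures of mass zero. The densities of $G$ and $\dot G$ with respect to $\mu^{\otimes l}$ belong to $\mathcal V^{\otimes l}$. The derivative $d\dot G/dG$ is the conditional expectation of $S_l^T$ given the output of the kernel. Hence
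\begin{equation}\label{dp}
\int\bigl(d(\dot Gu)/dG\bigr)^2\,dG\le u^T\cI_lu .
\end{equation}
From \eqref{eff} and \eqref{kap},
\begin{equation}\label{con}
[m]_iG=0,\qquad[m]_i\dot G=(1-\eps)\bigl([A]_iQ_l\bigr)\kappa^{\otimes(l-1)}=[A]_iG-\eps\,(\mu A)\,[1]_iG .
\end{equation}

\emph{Step 2: $G+\dot Gt$ is a mixture of products.} The device is the one used to show that very noisy quantum states are separable \cite{BCJ}. Write $P_i\kappa=\frac\eps4\mu+(1-\frac\eps4)R_i$. Then $R_i\in\cM_{\theta^*}$ and $R_i\ge\frac\eps4\mu$. Toss independent coins that select $P_i'=\mu$ with probability $\eps/4$ and $P_i'=R_i$ otherwise. The environment $(P_i')$ has the observed law $G$. All coins select $\mu$ with probability $\gamma=(\eps/4)^l$. The environment will be modified on this event only.

Take a basis $\phi_0=1,\phi_1,\phi_2,\dots$ of $\mathcal V$ with $\mu\phi_k=0$ and $|\phi_k|\le a$ for $k\ge1$. The number $a\le1/2$ is fixed below. Since $\dot G$ has mass zero,
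\[
\dot Gt=\sum_{\mathbf k\ne0}(c_{\mathbf k}^Tt)\bigotimes_{i=1}^l\phi_{k_i}\mu
\]
for some vectors $c_{\mathbf k}$. Let $M$ be the number of multi-indices $\mathbf k\ne0$.

On the event above, draw a pair $(\mathbf k,s)$, $s=\pm1$, with probability
\[
\frac1{2M}+\frac{s\,c_{\mathbf k}^Tt}{2\gamma}.
\]
These numbers sum to one, and they are positive for small $t$. Next draw signs $\omega_i$ for the indices with $k_i\ne0$, uniformly subject to their product being $s$. Put $\omega_i=0$ for the other indices, and set $P_i'=(1+\omega_i\phi_{k_i})\mu$. The product of the signs over any proper non-empty subset has mean zero. Therefore
\[
\E\Bigl[\bigotimes_iP_i'\Bigm|\mathbf k,s\Bigr]=\mu^{\otimes l}+s\bigotimes_i\phi_{k_i}\mu .
\]
Averaging over $(\mathbf k,s)$ gives $\mu^{\otimes l}+\dot Gt/\gamma$. The modified environment thus has the observed law $G+\dot Gt$. In all cases
\[
P_i'\ge\frac\eps4\mu,\qquad|P_i'm_{\theta^*+t}|\le C(a+|t|).
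\]

\emph{Step 3: return to the model.} Take $a$ and $t_0$ below a sufficiently small multiple of $\eps$, with $t_0$ also small enough for Step 2. Put $P_i^t\eqdef\Lambda_{\theta^*+t}P_i'$. By Lemma \ref{proj},
\[
P_i^t\in\cM_{\theta^*+t},\qquad P_i^t\ge\frac\eps8\mu,\qquad Q^t=\Lambda_{\theta^*+t}^{\otimes l}(G+\dot Gt).
\]
If the $i$-th coin selects $R_i$, then $d(P_i^t,P_i)\le C\eps$. Otherwise $d(P_i^t,\mu)\le C\eps$, and this happens with probability $\eps/4$. The second claim follows. The map $(\theta,P)\mapsto P(m_\theta m_\theta^T)$ is uniformly continuous on compact sets and $v'>v$, so [Variance] holds for small $\eps_0$. This proves the first claim.

\emph{Step 4: the score.} Remainders are measured in the supremum norm of densities with respect to powers of $\mu$. By \eqref{con},
\[
[m_{\theta^*+t}]_i(G+\dot Gt)=-\eps\,(\mu A)t\,[1]_iG+O(|t|^2).
\]
Consequently,
\[
(\Lambda_{\theta^*+t,i}-\mathrm{id})(G+\dot Gt)=E_it+O(|t|^2),\qquad E_i\eqdef\eps\,\bigl(\nu_{\theta^*}\,\mu A\bigr)\otimes_i[1]_iG .
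\]
For $j\ne i$ one has $[m]_jE_i=0$, and so $\Lambda_{\theta^*+t,j}E_it=E_it+O(|t|^2)$. Use the identity
\[
\Lambda_1\cdots\Lambda_l-\mathrm{id}=\sum_i\Lambda_1\cdots\Lambda_{i-1}(\Lambda_i-\mathrm{id})
\]
with $\Lambda_i=\Lambda_{\theta^*+t,i}$ to obtain
\[
Q^t=G+\Bigl(\dot G+\sum_{i=1}^lE_i\Bigr)t+O(|t|^2).
\]
The density of $Q^t$ is at least $(\eps/8)^l$, so this expansion implies differentiability in quadratic mean. Finally,
\[
|E_iu|\le C\eps|u|\;\mu\otimes_i[1]_iG,\qquad G\ge\frac\eps2\;\mu\otimes_i[1]_iG .
\]
These give $\int(d(E_iu)/dG)^2dG\le C\eps|u|^2$. The third claim follows from \eqref{dp} and the triangle inequality.
\end{proof}

\begin{lemma}\label{concat}
Fix a shift-invariant $\pi$ and $\delta>0$. There are $l$ and $\eps_1>0$ with the following property. Suppose that an environment $(P_1',\dots,P_l')$ can be coupled with $(P_i)\sim\pi$ so that $\E\,d(P_i',P_i)\le\eps_1$ for all $i\le l$. Concatenate independent copies of it, and keep the first $n$ laws. Then their pattern is within $\delta$ of $\pi$ with probability tending to one, uniformly over all such environments.
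\end{lemma}

\begin{proof}
Lipschitz functions of finitely many coordinates are dense in $C(\cP^{\mathbb Z})$. It is therefore enough to ensure $|\pi_n\varphi-\pi\varphi|\le\delta'$ for some $\delta'>0$ and finitely many such functions $\varphi$. Each depends on at most $r$ consecutive coordinates, say. All but a fraction $O(r/l+r/n)$ of the windows of length $r$ lie inside one block. Hence
\[
|\E\pi_n\varphi-\pi\varphi|\le C_\varphi(\eps_1+1/l+1/n).
\]
The blocks are independent, so $\Var\pi_n\varphi\le C_\varphi l/n$. Take $l$ large and $\eps_1$ small, and apply Chebyshev's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{app:main}

Two classical facts are used; see van der Vaart \cite[Lemma 8.5 and Theorem 8.11]{vdV}. By Anderson's lemma, $\E\ell(\Gamma^{1/2}\xi)$ is non-decreasing in the covariance $\Gamma$. The H\'ajek--Le Cam theorem concerns $N$ iid observations from a family that is differentiable in quadratic mean at $t=0$ with non-singular information $\mathbb F$. It implies that, for all estimators $\hat t$ and every neighbourhood $\mathcal U$ of zero,
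\[
\liminf_N\ \sup_{t\in\mathcal U}\E_t\,\ell\bigl(\sqrt N(\hat t-t)\bigr)\ge\E\,\ell(\mathbb F^{-1/2}\xi).
\]

\emph{Lower bound in the first case.} Fix $(\theta^*,\pi)\in\mathcal C$ and $\delta>0$. Take $l$ from Lemma \ref{concat}, applied with $\delta/2$. Take the environments of Lemma \ref{lf} with a small $\eps$ and $t_0\le\delta/2$. Concatenate $N=\lceil n/l\rceil$ independent copies of $(P_i^t)$.

Together with $\theta^*+t$, the resulting sequence belongs to $\cA_n(\delta)$ with probability tending to one, uniformly in $|t|\le t_0$. The loss is bounded. So the maximal risk of any estimator over $\cA_n(\delta)$ is at least its maximal risk in the iid experiment $(Q^t)^{\otimes N}$, $|t|\le t_0$, minus $o(1)$.

Add to each block an independent observation $N(\sqrt\eps\,t,I_J)$. This can only lower the minimax risk, and it makes the information $\mathbb F+\eps I_J$ non-singular. Since $n/N\to l$, the H\'ajek--Le Cam theorem gives
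\[
\liminf_nR_n(\delta)\ge\E\,\ell\bigl(\sqrt l\,(\mathbb F+\eps I_J)^{-1/2}\xi\bigr).
\]
Keep $l$ fixed and let $\eps\to0$. By Lemmas \ref{lf} and \ref{rate},
\[
(\mathbb F+\eps I_J)/l\preceq\cI+o(1)I_J .
\]
Anderson's lemma and the continuity of $\ell$ yield $\liminf_nR_n(\delta)\ge\E\ell(\cI^{-1/2}\xi)$. The base point was arbitrary.

\emph{Upper bound in the first case.} Let
\[
R^*=\lim_{\delta\to0}\limsup_n\sup_{\cA_n(\delta)}\E\,\ell\bigl(\sqrt n(\tilde\theta-\theta)\bigr).
\]
Choose $\delta_k\to0$, $n_k\to\infty$ and elements of $\cA_{n_k}(\delta_k)$ at which the risk of $\tilde\theta$ tends to $R^*$. Along a subsequence, the pairs $(\theta_{n_k},\pi_{n_k})$ converge to a point of $\mathcal C$, and the matrices of Theorem \ref{upper} converge to some $\Gamma\preceq\cI^{-1}$. Thus $R^*=\E\ell(\Gamma^{1/2}\xi)\le\E\ell(\cI^{-1/2}\xi)$.

\emph{The second case.} Let $\cI u=0$ with $|u|=1$ at $(\theta^*,\pi)\in\mathcal C$. Take $l$ as above and $\mu=\E P_0$. By Lemma \ref{rate}, $[Au]_iQ_l=0$ for all $i$, and in particular $\mu Au=0$.

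The environment $P_i'=(1-\eps)P_i+\eps\mu$, $i\le l$, lies in $\cM_{\theta^*}$ and satisfies [Overlap]. Its observed law $G$ is the image of $Q_l$ under a coordinatewise kernel that maps the function $Au$ to $(1-\eps)Au$. Hence $[Au]_iG=0$. By the proof of Theorem \ref{ident}, for small $c>0$ the environment $(\Lambda_{\theta^*+2cu}P_i')$ lies in $\cM_{\theta^*+2cu}$ and has the same observed law $G$.

For small $\eps$ and $c$, both environments satisfy [Variance] and the assumption of Lemma \ref{concat}. Their concatenations are two priors, each carried by $\cA_n(\delta)$ with probability tending to one. They give the data the same law, and their parameters are $2c$ apart. Under one of them, any estimator errs by at least $c$ with probability at least $1/2$. \qed

\subsection{Proof of Theorem \ref{upper}}\label{app:upper}

Write $Z_j=Z_j(\theta_n)$ and $\bar Z=\bar Z(\theta_n)$. Put
\[
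D_n=\E\hat D,\qquad\Sigma_n=\frac1n\sum_j\E Z_jZ_j^T,\qquad\Omega_n=(\Sigma_n+p^{-1}I_p)^{-1},
\]
\[
F_n=D_n^T\Omega_nD_n,\qquad H_n=D_n^T\Omega_n\Sigma_n\Omega_nD_n,\qquad\Gamma_n=F_n^{-1}H_nF_n^{-1}.
\]

\emph{Deterministic part.} Fix a finite combination $g=\sum_kc_kg^{(k)}$, and pad $c$ with zeros. The sets $B_j$ cover all but a fraction $o(1)$ of the indices. Up to $o(1)$, each of $D_n^Tc$ and $c^T\Sigma_nc$ is therefore the $\pi_n$-integral of a jointly continuous function of $\theta_n$ and finitely many laws. Hence
\begin{equation}\label{conv}
D_n^Tc\to D(g),\qquad c^T\Sigma_nc\to\sigma^2(g).
\end{equation}
One has $u^TF_nu=\max_c\{2c^TD_nu-c^T\Sigma_nc-|c|^2/p\}$. Together with \eqref{conv}, \eqref{var} and the density of the instruments $g^{(k)}$, this gives $\liminf u^TF_nu\ge u^T\cI u$ for all $u$.

Apply \eqref{score} to the non-random sequence of length $n$. It gives $D_n^Tc=\E(c^T\bar Z)s_n$ for every $c\in\R^p$. Also $\E|s_n|^2\le Cn$ by [Variance]. By the Cauchy--Schwarz inequality, $|D_n^Tc|^2\le Cc^T\Sigma_nc$. The choice $c=\Omega_nD_nu$ shows that
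\[
F_n^2\preceq CH_n\preceq CF_n .
\]
So $F_n$ is bounded, and all its limit points dominate $\cI$. For large $n$ one has $C^{-1}I_J\preceq\Gamma_n\preceq F_n^{-1}$. This proves the claims on $\Gamma_n$.

\emph{Stochastic part.} Let $\tilde O(\cdot)$ denote $O_P(\cdot)$ up to powers of $\log n$. The terms of $\bar Z$ and $\hat D$, indexed by $i$, are $2p$-dependent and bounded by $C\sqrt p$. Hence $\bar Z$ and $\hat D-D_n$ are $\tilde O(n^{-1/2})$. The norms of $D_n$, $\Sigma_n$, $\Omega_n$ and $\hat\Omega$ are $\tilde O(1)$.

Since $\cI$ is non-singular, finitely many of the vectors $D(g^{(k)})$ span $\R^J$. By \eqref{conv}, the smallest eigenvalue of $D_n^TD_n$ stays away from zero. Thus $\check\theta-\theta_n=\tilde O(n^{-1/2})$.

The $Z_j$ are independent and bounded by $Cb\sqrt p$. Hence
\[
\frac1n\sum_jZ_jZ_j^T-\Sigma_n=\tilde O\bigl((b^3/n)^{1/2}\bigr)=\tilde O(n^{-1/8}).
\]
Replacing $\theta_n$ by $\check\theta$ changes this matrix by $\tilde O(bn^{-1/2})$. So $\hat\Sigma-\Sigma_n$ and $\hat\Omega-\Omega_n$ are $\tilde O(n^{-1/8})$. The same holds for $\hat F-F_n$ and $\hat\Gamma-\Gamma_n$, where $\hat F$ and $\hat\Gamma$ are computed from $\hat D,\hat\Sigma,\hat\Omega$. Therefore
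\[
\sqrt n(\tilde\theta-\theta_n)=\hat F^{-1}\hat D^T\hat\Omega\sqrt n\,\bar Z=\sum_jn^{-1/2}F_n^{-1}D_n^T\Omega_nZ_j+\tilde O(n^{-1/8}).
\]
The terms of the sum are independent, centred and bounded by a non-random $o(1)$. Their total covariance is $\Gamma_n$. Lindeberg's theorem proves the first claim.

\emph{Bootstrap.} The functions $L$ and $L^\flat$ are quadratic with the Hessian $-n\hat F$. Let $\tilde\theta^\flat$ maximize $L^\flat$, and put $\hat q(x)=x^T\Pi^T(\Pi\hat F^{-1}\Pi^T)^{-1}\Pi x$. Then
\[
2T_{LR}=\hat q\bigl(\sqrt n\,\tilde\theta\bigr),\qquad2T_{BLR}=\hat q\bigl(\sqrt n(\tilde\theta^\flat-\tilde\theta)\bigr).
\]
Given the data, $\sqrt n(\tilde\theta^\flat-\tilde\theta)$ is exactly $N(0,\hat\Gamma)$.

Pass to a subsequence along which $F_n$ and $\Gamma_n$ converge. Under the hypothesis, the law of $T_{LR}$ and the conditional law of $T_{BLR}$ converge to the law of the same non-zero Gaussian quadratic form. Its distribution function is continuous and strictly increasing on $(0,\infty)$, which proves the second claim.

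For $\Pi=a^T$, the test rejects exactly when $\sqrt n|a^T\tilde\theta|/(a^T\hat\Gamma a)^{1/2}$ exceeds the normal quantile of order $1-\alpha/2$. The third claim now follows from the first. \qed

\subsection{Proof of Theorem \ref{strength}}\label{app:strength}

The inequalities $\cI_1\preceq\cI\preceq\Ior$ follow from Lemma \ref{rate} and $\cI_l\preceq l\,\Ior$.

\emph{First claim.} The constant instrument $g^*=\bar V^{-1}\bar Au$ gives the value $u^T\cI_1u$ in \eqref{var}. The functional in \eqref{var} is concave. Its derivative at $g^*$ in a direction $g$ equals $2\E\,g_0^T(A_0u-m_0m_0^Tg^*)$, because $g^{*T}m_j$ does not involve $O_0$ for $j\ne0$. The derivative vanishes for all $g$ and $u$ exactly under the stated condition.

\emph{Second claim.} Assume $\mathsf h(\pi)<\infty$, and let $\varphi\in C(\cO)$ with $|\varphi|\le1$. Partition $\cP$ into finitely many Borel sets on which $P\varphi$ varies by at most $\delta$. Let $\beta_k$ be the set containing $P_k$. Write $\mathsf I$ for mutual information and $\mathsf H$ for entropy. By the chain rule,
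\[
\sum_{k=1}^n\mathsf I(O_k;\beta_k\mid O_1,\dots,O_{k-1})\le\mathsf H(\beta_1,\dots,\beta_n)\le n\,\mathsf h(\pi)+o(n).
\]
So some term is at most $\mathsf h(\pi)+\delta$. For that $k$, Pinsker's inequality bounds the $L_2$-distance between
\[
\E[\varphi(O_k)\mid\beta_k,O_1,\dots,O_{k-1}]\qquad\text{and}\qquad\E[\varphi(O_k)\mid O_1,\dots,O_{k-1}]
\]
by $(2\mathsf h(\pi)+2\delta)^{1/2}$. The first of these variables is within $\delta$ of $P_k\varphi$. Use stationarity and let $\delta\to0$ to get
\begin{equation}\label{filter}
\E\bigl(P_0\varphi-\E[P_0\varphi\mid O_j,\ j<0]\bigr)^2\le2\,\mathsf h(\pi).
\end{equation}

The oracle instrument $g^\circ=V_0^{-1}(P_0A)u$ is a Lipschitz function of $(V_0,P_0A)$ on a bounded convex set where $V_0\succeq vI_K$. Apply \eqref{filter} to the rescaled entries of $mm^T$ and $A$. For every $\delta>0$ one obtains a local instrument $g$, depending on the past only, with
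\[
\E|g_0-g^\circ|^2\le C\,\mathsf h(\pi)|u|^2+\delta .
\]
For such $g$ all terms of $\sigma^2(g)$ with $j\ne0$ vanish. Hence
\[
2u^TD(g)-\sigma^2(g)=u^T\Ior u-\E\,(g_0-g^\circ)^TV_0(g_0-g^\circ),
\]
and the claim follows from \eqref{var}.

\emph{Third claim.} If $\int wh(x)\,dP_0=0$ a.s., conditioning on the environment gives $h\in\cN$. Conversely, let $h\in\cN$, and let $\varphi$ be a coordinate of $wh(x)$.

If $\mathsf h(\pi)=0$, then \eqref{filter} gives $P_0\varphi=\E[\varphi(O_0)\mid O_j,\ j<0]=0$. In the Markov case, regard $P_i\varphi$ as a function $a$ of the state, and let $\mathsf T$ be the transition operator. Then
\[
0=\E\,\varphi(O_0)\varphi(O_2)=\langle a,\mathsf T^2a\rangle=\|\mathsf Ta\|^2,
\]
and so $a=0$. \qed

\end{document}
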